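# The Law of Dimension-Independent MCMC after Finitely Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metropolis-Hastings algorithms with a tensorised, prior-reversible proposal have a dimension-independent spectral gap. Yet on the infinite dimensional space, a Reflection Random Walk Metropolis chain started at a point remains singular to the posterior forever. We ask what it samples instead. If the coordinatewise oscillations of the log-likelihood are summable, it samples the posterior of a different prior, namely the law of the proposal chain after a Gaussian number of steps. The total variation error after $n$ steps is $O(n^{-1/2})$, uniformly in the dimension and the starting point. This gives a formula for the distance to the true posterior. For a likelihood that is only bounded, with ratio $\kappa$ between its bounds, the accept-reject step multiplies the mixing time by at most $(1+\kappa)/2$ to leading order, and this factor is sharp. For an elliptic inverse problem with $J$ uniform coefficients we obtain cutoff at an explicit multiple of $\log J$, with a Gaussian profile.

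## 1. Introduction

In many Bayesian inverse problems the unknown function is a series with i.i.d. coefficients. The prior is then a product measure $\mu_0=\nu^{\otimes J}$ on $X=E^J$, where $J\in\mathbb N\cup\{\infty\}$, and the posterior is
$$\mu=\frac LZ\,\mu_0,\qquad Z=\mu_0(L),$$
with $L$ the likelihood. Vollmer [22] proposed moving all coefficients simultaneously by a $\nu$-reversible kernel $q$, and accepting the proposal $y\sim Q(x,\cdot)$, $Q=q^{\otimes J}$, with probability $\alpha(x,y)=1\wedge L(y)/L(x)$. He showed that if $L$ is bounded above and away from zero, the lazy version of the resulting kernel $P$ has an $L^2$-spectral gap bounded below uniformly in $J$. Kim and Rao [17] sharpened the constants, using [20], and treated likelihoods that are not bounded below.

A spectral gap controls initial laws that have a density with respect to $\mu$. A point mass has none, and for $J=\infty$ the law $P^n(x,\cdot)$ is typically singular to $\mu$ for every $n$. The known dimension-independent results for a fixed starting point avoid this difficulty by using Wasserstein distances [9, 13]. We keep the total variation distance and ask a different question.

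*If $P^n(x,\cdot)$ is not close to the posterior, what is it close to?*

The answer also determines the mixing time in finite dimensions, which the usual tools do not. Functional and isoperimetric inequalities [2, 6] lose multiplicative constants. Cutoff for product chains is well understood [3, 18], but $P$ is not a product chain. Mixing times and cutoff are in general unstable under bounded perturbations [7, 11], and the independence sampler, started from its proposal, never has total variation cutoff [5]. Closest in spirit to our answer is the comparison of a nonlinear stochastic PDE with its linear part on small scales in [21]. We know of no earlier description of this kind for a Metropolis-Hastings algorithm.

### 1.1. Outline

Sections 1.2 and 1.3 summarise the results. Section 2 states the assumptions and reviews two standard facts. Section 3 treats bounded likelihoods and then proves the main theorem, apart from a Fourier inversion carried out in Appendix A. Section 4 contains the application to an elliptic inverse problem, and Section 5 gives two examples of sharpness.

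### 1.2. Mixing Times and a Summary of the Main Result

We write $\|\sigma\|_{TV}=\frac12|\sigma|(X)$ and define the mixing time from $x$ by
$$t_x(\eta)=\inf\{n\ge0:\|P^n(x,\cdot)-\mu\|_{TV}\le\eta\},\qquad 0<\eta<1.$$
Let $q_m$ be the density of $q^m$ with respect to $\nu$, and put
$$S_m(x)=\sum_j\int\big(q_m(x_j,s)-1\big)^2\,\nu(ds),\qquad m_x=\inf\{m\ge1:S_m(x)\le1\}.$$
The number $m_x\in\mathbb N\cup\{\infty\}$ does not involve the data. Up to an additive constant, it is the mixing time of the proposal chain from $x$.

Let $\hat\alpha(x)=\int\alpha(x,y)Q(x,dy)$. The stationary acceptance rate and the asymptotic variance of the number of acceptances are
$$\bar\alpha=\mu(\hat\alpha),\qquad \tau^2=\bar\alpha(1-\bar\alpha)+2\big\langle\hat\alpha-\bar\alpha,(I-P)^{-1}(\hat\alpha-\bar\alpha)\big\rangle_\mu. \tag{1.1}$$
Define
$$w_n(m)=\frac{1}{\sqrt{2\pi\tau^2n}}\exp\Big(-\frac{(m-\bar\alpha n)^2}{2\tau^2n}\Big),\qquad \mu_0^{n,x}=\sum_{m=0}^nw_n(m)\,Q^m(x,\cdot),$$
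and let $\mu^{n,x}$ be the probability measure proportional to $L\,\mu_0^{n,x}$. This is the posterior obtained from the same data with $\mu_0^{n,x}$ as the prior.

**Summary of the Main Result.** *Suppose that the coordinatewise oscillations of $\log L$ are summable and that $\bar\alpha<1$. Theorem 3.6 shows that*
$$\|P^n(x,\cdot)-\mu^{n,x}\|_{TV}\le\frac C{\sqrt n}$$
*and, with $\Phi$ the standard normal distribution function,*
$$\|P^n(x,\cdot)-\mu\|_{TV}=\Phi\Big(\frac{m_x-\bar\alpha n}{\tau\sqrt n}\Big)+O\Big(\frac{\log\log(n+2)}{\sqrt n}\Big).$$
*The constants do not depend on $x$ or on $J\le\infty$.*

Thus the chain carries out Bayes' rule in a number of steps that is independent of the dimension. The remaining time is spent waiting for the proposal chain to forget $x$. No convexity or smallness of $\log L$ is assumed, and the chain is not made lazy.

### 1.3. Uniform Series Priors and Reflected Proposals

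The guiding example is $E=[-1,1]$ with $\nu$ uniform. Let $R:\mathbb R\to E$ be repeated reflection at $\pm1$, fix $\epsilon\in(0,1)$, and let $q(s,\cdot)$ be the law of $R(s+\epsilon\xi)$. This gives the Reflection Random Walk Metropolis (RRWM) algorithms of [22], called RURWM for $\xi\sim\mathcal U(-1,1)$ and RSRWM for $\xi\sim\mathcal N(0,1)$.

For the RSRWM algorithm and the elliptic problem of Section 4, the mixing time is asymptotic to
$$\frac{4\log J}{\pi^2\epsilon^2\bar\alpha}$$
from the worst starting point, and also from a point that is typical for the posterior. From the prior mean $x=0$ it is four times shorter, and no fixed starting point does better to leading order.

## 2. Review of Metropolis-Hastings Algorithms with Tensorised Proposals

### 2.1. Assumptions and the Chain of Accepted States

Let $E$ be a Polish space. Throughout, $q$ has a symmetric density $q_1$ with respect to $\nu$, and there are $M\ge1$ and $\rho\in(0,1)$ such that
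$$|q_m(s,s')-1|\le M\rho^m\qquad\text{for all }s,s'\in E,\ m\ge1. \tag{Q}$$
Here $q_m(s,s')=\int q^{m-1}(s,du)\,q_1(u,s')$. Condition (Q) holds if $q_1$ is bounded and $q$ has an $L^2_\nu$-spectral gap, because
$$q_m(s,s')-1=\big\langle q_1(s,\cdot)-1,\ q^{m-2}(q_1(s',\cdot)-1)\big\rangle_\nu,\qquad m\ge2 .$$

A function on $X$ is *quasilocal* if it is a uniform limit of bounded measurable functions of finitely many coordinates. Let $\operatorname{osc}_jf$ be the supremum of $|f(y)-f(y')|$ over all $y,y'$ that differ only in coordinate $j$. We use two conditions on the likelihood.

* **(B)** $L$ is measurable and $0<L_\star\le L\le L^\star<\infty$ everywhere. We put $\kappa=L^\star/L_\star$.
* **(S)** $\log L$ is quasilocal and the numbers $\Gamma_j=\operatorname{osc}_j\log L$ satisfy $\sum_j\Gamma_j\le\Gamma$.

Condition (B) is the hypothesis of [22]. Condition (S) implies (B) with $\kappa\le e^\Gamma$.

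The constants $C,c>0$ and $\theta\in(0,1)$, including those implicit in $O(\cdot)$, may change from line to line. They depend only on $M$, $\rho$ and the constants in the hypotheses in force. They never depend on $J$, on points of $X$, or on time.

Put $Af(x)=\int\alpha(x,y)f(y)Q(x,dy)$ and $r=1-\hat\alpha$, so that $Pf=Af+rf$ and $\hat\alpha\ge1/\kappa$. Let $(X_n)$ be the chain, $N_n$ the number of acceptances in its first $n$ steps, and $T_m$ the time of the $m$-th acceptance, with $T_0=0$. The accepted states $Y_m=X_{T_m}$ form a Markov chain (see [8]) with kernel
$$K(x,dy)=\frac{\alpha(x,y)}{\hat\alpha(x)}\,Q(x,dy)\le\kappa\,Q(x,dy).$$
It is reversible with respect to
$$\hat\mu=h\,\mu_0,\qquad h(x)=\frac{L(x)\hat\alpha(x)}{Z\bar\alpha}=\frac1{Z\bar\alpha}\int L(x)\wedge L(y)\,Q(x,dy)\in[1/\kappa,\kappa].$$

The first lemma is the Dirichlet form comparison of [22, 20, 17], applied at both ends of the spectrum.

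**Lemma 2.1.** *Under (B), the norms of $P$ and $K$ on the mean-zero subspaces of $L^2_\mu$ and $L^2_{\hat\mu}$ are at most $\beta=1-(1-\rho)/\kappa$.*

*Proof.* By (Q) and self-adjointness, $q$ has norm at most $\rho$ on mean-zero functions. By tensorisation, so does $Q$. We have $\mu(dx)P(x,dy)\ge(L_\star/Z)\mu_0(dx)Q(x,dy)$ and $\mu\le(L^\star/Z)\mu_0$. Hence
$$\langle f,(I\pm P)f\rangle_\mu=\frac12\iint(f(x)\pm f(y))^2\mu(dx)P(x,dy)\ge\frac{L_\star}Z(1-\rho)\operatorname{Var}_{\mu_0}f\ge\frac{1-\rho}\kappa\operatorname{Var}_\mu f.$$
For $K$, replace $\mu$ by $\hat\mu$ and $Z$ by $Z\bar\alpha$. ∎

### 2.2. Mixing of the Proposal Chain

The next lemma is the usual Hellinger and $\chi^2$ argument for product chains; compare [3, 18]. Write $o_m=(Q^m(x,\cdot)\wedge\mu_0)(X)$ for the overlap of the two measures.

**Lemma 2.2.**

*(a) If $m_x<\infty$, then $\|Q^{m_x+k}(x,\cdot)-\mu_0\|_{TV}\le\rho^k$ for $k\ge0$. Moreover, $g=dQ^{m_x}(x,\cdot)/d\mu_0$ satisfies $\mu_0(g^3)\le C$.*

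*(b) If $1\le m<m_x$, then $o_m\le\exp(-c\rho^{-2(m_x-m)})$. For $m_x=\infty$ this means $o_m=0$.*

*Proof.* The spectral gap of $q$ gives $S_{m+1}\le\rho^2S_m$. Let $g_j=q_m(x_j,\cdot)$ and $\chi_j=\nu((g_j-1)^2)$. Since $|g_j-1|\le M$,
$$\nu(g_j^2)=1+\chi_j,\qquad\nu(g_j^3)\le1+(M+3)\chi_j,\qquad\nu(\sqrt{g_j})=1-\tfrac12\nu\big((\sqrt{g_j}-1)^2\big)\le1-c\chi_j.$$
Multiply these over $j$. The first two give (a), since the total variation distance is at most $\frac12(e^{S_m}-1)^{1/2}$. The third gives $o_m\le e^{-cS_m}$, and $S_m\ge\rho^{-2(m_x-1-m)}$ for $m<m_x$.

For $J=\infty$, the finite products in (a) form an $L^3$-bounded martingale. In (b), projection onto finitely many coordinates can only increase the overlap. ∎

## 3. Transition Laws of Metropolis-Hastings Algorithms

### 3.1. The Consequences of a Bounded Likelihood

Iterating $K\le\kappa Q$ bounds the density of $K^m(x,\cdot)$ with respect to $Q^m(x,\cdot)$ by $\kappa^m$. Our starting point is that in $L^4$ this density does not grow at all. The tool is hypercontractivity of correlated pairs [1, 4], applied with the moving reference measure $Q^m(x,\cdot)$.

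**Proposition 3.1.** *Let $K$ be any Markov kernel with $K\le\kappa Q$, and choose $\ell$ with $M\rho^\ell\le1/5$. For all $x$ and $m$, the density $f_m=dK^m(x,\cdot)/dQ^m(x,\cdot)$ satisfies*
$$\|f_m\|_{L^4(Q^m(x,\cdot))}\le\kappa^{3\ell}.$$
*In particular, for bounded measurable $f$,*
$$|K^mf(x)|\le C\,\big(Q^m|f|^2(x)\big)^{1/2}. \tag{3.1}$$

*Proof.* Let $U$ have an arbitrary law $\sigma$ on $E$, and let $U'\sim q^\ell(U,\cdot)$. Since $4/5\le q_\ell\le6/5$, the conditional law of $U$ given $U'$ has a density in $[2/3,3/2]$ with respect to $\sigma$.

Write a real $f\in L^2_\sigma$ as $a+g$ with $a=\sigma(f)$. Then $G=\mathbb E[g(U)\mid U']$ has mean zero and $|G|\le\frac12\|g\|_2$. Using $4aG^3\le2a^2G^2+2G^4$, we obtain
$$\mathbb E(a+G)^4\le a^4+8a^2\,\mathbb EG^2+3\,\mathbb EG^4\le\big(a^2+\|g\|_2^2\big)^2.$$
So the conditional expectation is a contraction from $L^2$ to $L^4$. By Minkowski's integral inequality, this property passes to finite products of independent pairs. Martingale approximation and Fatou's lemma extend it to countable products.

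Apply this to $U\sim Q^m(x,\cdot)$ and $U'\sim Q^\ell(U,\cdot)$. As $K^\ell\le\kappa^\ell Q^\ell$, we have $f_{m+\ell}(U')\le\kappa^\ell\,\mathbb E[f_m(U)\mid U']$. Hölder's inequality and $\|f_m\|_1=1$ then give
$$\|f_{m+\ell}\|_4\le\kappa^\ell\|f_m\|_2\le\kappa^\ell\|f_m\|_4^{2/3}.$$
The bound $\kappa^{3\ell}$ holds for $m<\ell$ and is preserved by this recursion. ∎

This yields an analogue for mixing times of the main theorem of [22], under the same hypothesis on $L$.

**Theorem 3.2.** *Assume (B).*

*(a) For $\eta\in(0,1)$ there is $C=C(M,\rho,\kappa,\eta)$ such that*
$$m_x-C\le t_x(\eta)\le\frac{1+\kappa}2\,m_x+C\sqrt{m_x}.$$
*The corresponding mixing time of $K$ lies between $m_x-C$ and $m_x+C$.*

*(b) For every $J\le\infty$, the posterior is the only invariant probability measure of $P$.*

*Proof.* *Lower bounds.* For $1\le m<m_x$ choose $G_m$ with $Q^m(x,G_m^c)+\mu_0(G_m)=o_m$. By (3.1), $K^m(x,G_m^c)\le C\sqrt{o_m}$. Since $\hat\mu(G_m)\le\kappa o_m$, Lemma 2.2(b) gives the lower bound for $K$.

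As $X_n=Y_{N_n}$, testing on $G_1\cup\dots\cup G_n$ gives, for $n<m_x$,
$$\|P^n(x,\cdot)-\mu\|_{TV}\ge1-(1-1/\kappa)^n-C\sum_{m=1}^n\sqrt{o_m}.$$
There is a constant $k$ such that the right-hand side exceeds $\eta$ whenever $k\le n\le m_x-k$. The left-hand side is nonincreasing in $n$, so $t_x(\eta)\ge m_x-2k$.

*Upper bounds.* Let $m=m_x<\infty$, and let $g$ be as in Lemma 2.2(a). The density of $K^m(x,\cdot)$ with respect to $\mu_0$ is $f_mg$, and
$$\mu_0(f_m^2g^2)\le\mu_0(f_m^4g)^{1/2}\mu_0(g^3)^{1/2}\le C.$$
Lemma 2.1 now gives the upper bound for $K$.

Each measure $\mathbb P_x(T_m=i,Y_m\in\cdot)$ is dominated by $K^m(x,\cdot)$, so its density has $L^2_\mu$-norm at most $C$. Apply the Markov property at each time $i\le n-k$, use Lemma 2.1, and sum over $i$. This gives
$$\|P^n(x,\cdot)-\mu\|_{TV}\le\mathbb P_x(T_m>n-k)+C\beta^k. \tag{3.2}$$

It remains to bound $T_m$, and we may assume $\kappa>1$. Given the past up to $T_i$, both $T_{i+1}-T_i$ and $1/\alpha(Y_i,Y_{i+1})$ have mean $1/\hat\alpha(Y_i)$ and variance at most $\kappa^2$. Their differences are therefore martingale increments, and for every $m$,
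$$\mathbb E_x\Big(T_m-\sum_{i<m}\frac1{\alpha(Y_i,Y_{i+1})}\Big)^2\le Cm. \tag{3.3}$$
Write $L(Y_i)/L(Y_{i+1})=\kappa^{u_i}$ with $u_i\in[-1,1]$. By convexity in $u_i$,
$$\frac1{\alpha(Y_i,Y_{i+1})}=\max(1,\kappa^{u_i})\le\frac{\kappa+1}2+\frac{\kappa-1}2\,u_i.$$
The sum of the $u_i$ telescopes and is at most $1$. Chebyshev's inequality and (3.2) complete the proof of (a).

*Uniqueness.* If $\sigma$ is $P$-invariant, then $\hat\sigma=\hat\alpha\sigma/\sigma(\hat\alpha)$ is $K$-invariant. For a cylinder set $G$, (3.1) and (Q) give
$$\hat\sigma(G)\le C\sup_xQ^m(x,G)^{1/2}\longrightarrow C\mu_0(G)^{1/2}.$$
By the monotone class theorem, $\hat\sigma(G)\le C\mu_0(G)^{1/2}$ for all Borel sets. Thus $\hat\sigma\ll\hat\mu$. By Lemma 2.1, $K$ is ergodic for $\hat\mu$, so $\hat\sigma=\hat\mu$ and $\sigma=\mu$. ∎

*Remark 1.* The argument for $K$ applies to any reversible chain obtained by multiplying the conductances $\mu_0(dx)Q(x,dy)$ by a symmetric function with values in $[1,\kappa]$. Such a perturbation changes the mixing time of $Q$ from every point by at most an additive constant. On general graphs it can change the mixing time by an unbounded factor [7].

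### 3.2. Functions with Summable Oscillations

For the rest of Section 3 we assume (S) and fix the starting point $x$. We work with a variant of the triple norm for particle systems [19]. The method combines a Doeblin-Fortet inequality [10] with a perturbation that is small from a strong norm to a weak one, as in [16].

For bounded measurable $g:E\to\mathbb C$, let $\operatorname{osc}g=\sup_{s,s'}|g(s)-g(s')|$ and $|g|_*=\sup_{i\ge0}\rho^{-i}\operatorname{osc}(q^ig)$. By (Q),
$$\operatorname{osc}g\le|g|_*\le M\operatorname{osc}g,\qquad|qg|_*\le\rho|g|_*.$$
For $f:X\to\mathbb C$, let $[f]_j$ be the seminorm $|\cdot|_*$ of $f$ as a function of coordinate $j$, with the supremum taken over the other coordinates. Put
$$[f]=\sum_j[f]_j,\qquad\|f\|=\|f\|_\infty+[f].$$
The quasilocal functions with $\|f\|<\infty$ form a Banach space $\mathcal B$, in which $\|fg\|\le M\|f\|\|g\|$. For product probability measures $\sigma,\sigma'$ and $f\in\mathcal B$, coupling each coordinate optimally gives
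$$|\sigma(f)-\sigma'(f)|\le[f]\,\sup_j\|\sigma_j-\sigma'_j\|_{TV}. \tag{3.4}$$
Changing the pair $(y_j,z_j)$ changes $\alpha(y,z)$ by at most $2\Gamma_j$. Hence $\operatorname{osc}_j\hat\alpha\le2\Gamma_j$, and $r$, $1/\hat\alpha$ and $h$ have norm at most $C$ in $\mathcal B$.

We shall run the proposal chain backwards. For $m\ge1$ define
$$\check q_{m,j}(s',ds)=\frac{q^{m-1}(x_j,ds)\,q_1(s,s')}{q_m(x_j,s')},$$
and take $q(s',ds)$ instead where the denominator vanishes. The product kernel $B_m=\bigotimes_j\check q_{m,j}$ satisfies
$$Q^{m-1}(x,dz)\,Q(z,dy)=Q^m(x,dy)\,B_m(y,dz). \tag{3.5}$$
For large $m$, the density of $\check q_{m,j}(s',\cdot)$ with respect to $q(s',\cdot)$ is $q_{m-1}(x_j,\cdot)/q_m(x_j,s')=1+O(\rho^m)$. So for all $m\ge1$,
$$\|\check q_{m,j}(s',\cdot)-q(s',\cdot)\|_{TV}\le C\rho^m. \tag{3.6}$$

Set $B_\infty=Q$ and $\rho^\infty=0$. For $\zeta=b+it$ with $|b|\le1/(2\kappa)$ we have $e^{-b}-r\ge1/(2\kappa)$, and we define
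$$\alpha_\zeta(y,z)=\frac{\alpha(y,z)}{e^{-\zeta}-r(y)},\qquad K_{m,\zeta}f(y)=\int\alpha_\zeta(y,z)f(z)\,B_m(y,dz).$$
We abbreviate $K_\zeta=K_{\infty,\zeta}$, so that $K_0=K$.

**Lemma 3.3.** *For $1\le m\le\infty$, the operator $K_{m,\zeta}$ maps $\mathcal B$ to itself. With $D_m=e^{C|b|}(1+C\rho^m)$,*
$$\|K_{m,\zeta}f\|_\infty\le D_m\|f\|_\infty,\qquad[K_{m,\zeta}f]\le\rho D_m[f]+C\|f\|_\infty,\qquad\|(K_{m,\zeta}-K_\zeta)f\|_\infty\le C\rho^m\|f\|.$$

*Proof.* Quasilocality is preserved because $B_m$ is a product kernel. We have $|\alpha_\zeta|\le e^{C|b|}\alpha_0$, and changing $(y_j,z_j)$ changes $\alpha_\zeta(y,z)$ by at most $C\Gamma_j$.

Applying (3.4) and (3.6) to $z\mapsto\alpha_\zeta(y,z)f(z)$ gives the third inequality. Taking $f=1$ and $\zeta=0$ there gives $K_{m,0}1\le1+C\rho^m$, which implies the first.

For the second inequality, fix $j$. Let $\alpha^\circ$ be $\alpha_\zeta$ with $y_j$ and $z_j$ frozen at some point of $E$, and let $K^\circ$ be the corresponding operator. Then $\|(K_{m,\zeta}-K^\circ)f\|_\infty\le C\Gamma_j\|f\|_\infty$. Since $[\,\cdot\,]_j\le2M\|\cdot\|_\infty$, this gives
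$$[(K_{m,\zeta}-K^\circ)f]_j\le C\Gamma_j\|f\|_\infty.$$

Now fix the coordinates $y_i$ with $i\ne j$. As a function of $y_j$, $K^\circ f$ is an integral of functions $\check q_{m,j}g$, where $g$ runs through the sections of $f$ in coordinate $j$. The integrating measure does not depend on $y_j$, and its absolute value has mass at most $e^{C|b|}(1+C\rho^m)+C\Gamma_j$. By (3.6),
$$|\check q_{m,j}g|_*\le|qg|_*+M\operatorname{osc}\big((\check q_{m,j}-q)g\big)\le(\rho+C\rho^m)|g|_*.$$
After enlarging the constant in $D_m$, it follows that $[K^\circ f]_j\le\rho D_m[f]_j+C\Gamma_j\|f\|_\infty$. Summing over $j$ completes the proof. ∎

Proposition 3.1 now turns the $L^2$-spectral gap into a spectral gap on $\mathcal B$. No compactness is used, which is why the constants do not depend on $J$.

**Lemma 3.4.** *For $f\in\mathcal B$ and $n\ge0$, we have $\|K^nf-\hat\mu(f)\|\le C\theta^n\|f\|$.*

*Proof.* Lemma 3.3 gives
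$$[K^nf]\le\rho^n[f]+C\|f\|_\infty, \tag{3.7}$$
so the powers of $K$ are uniformly bounded on $\mathcal B$.

Suppose $\hat\mu(f)=0$ and $\|f\|\le1$, and put $g=K^nf$. Then $[\,|g|^2]\le C$, and $\mu_0(|g|^2)\le\kappa\beta^{2n}$ by Lemma 2.1. By (3.1), (3.4) and (Q), for every $y$,
$$|K^ng(y)|^2\le C\,Q^n|g|^2(y)\le C(\beta^{2n}+\rho^n).$$
Thus $\|K^{2n}f\|_\infty\le C\theta^n$. Applying (3.7) to $K^{2n}f$ gives $\|K^{3n}f\|\le C\theta^n$, which suffices. ∎

The next lemma expresses the law of the chain through these operators. Define
$$V_0(\zeta)\equiv\frac{Z}{L(x)\,(1-e^\zeta r(x))},\qquad V_m(\zeta)=K_{m,\zeta}V_{m-1}(\zeta).$$

**Lemma 3.5.** *There are functions $v_{n,m}\ge0$ on $X$ such that*
$$\mathbb P_x(X_n\in dy,\,N_n=m)=v_{n,m}(y)\,\frac{L(y)}Z\,Q^m(x,dy),\qquad\sum_{n\ge0}e^{\zeta n}v_{n,m}=V_m(\zeta). \tag{3.8}$$
*Moreover, for $0\le\ell\le m$,*
$$\|V_m(\zeta)\|\le Ce^{C|b|m},\qquad\|V_m(\zeta)-K_\zeta^{m-\ell}V_\ell(\zeta)\|_\infty\le C\rho^\ell e^{C|b|m}. \tag{3.9}$$

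*Proof.* Put $v_{n,0}\equiv r(x)^nZ/L(x)$ and, for $m\ge1$,
$$v_{n,m}(y)=\sum_{0\le i<n}r(y)^{n-1-i}\int\alpha(y,z)\,v_{i,m-1}(z)\,B_m(y,dz).$$
The first identity in (3.8) follows by induction on $m$: decompose according to $T_m=i+1$, and use $L(z)\alpha(z,y)=L(y)\alpha(y,z)$ and (3.5). The second follows by summing geometric series, which converge absolutely because $e^br\le1-c$.

The first bound in (3.9) follows by iterating Lemma 3.3, since $\prod_i(1+C\rho^i)<\infty$. For the second, apply Lemma 3.3 to each term of
$$V_m-K_\zeta^{m-\ell}V_\ell=\sum_{i=\ell+1}^mK_\zeta^{m-i}(K_{i,\zeta}-K_\zeta)V_{i-1}.\qquad∎$$

### 3.3. Main Result

**Theorem 3.6.** *Assume (Q) and (S), and let $J\le\infty$ and $x\in X$ be arbitrary. In (b) and (c) assume also that $1-\bar\alpha\ge\delta>0$. The constants below depend only on $M,\rho,\Gamma$ and, in (b) and (c), on $\delta$.*

*(a) For $m\ge1$, uniformly in $y$,*
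$$K^m(x,dy)=\big(1+O(\theta^m)\big)\,h(y)\,Q^m(x,dy). \tag{3.10}$$
*If $J<\infty$, then also*
$$\|K^m(x,\cdot)-\hat\mu\|_{TV}=\|Q^m(x,\cdot)-\mu_0\|_{TV}+O(\theta^m).$$

*(b) For $n\ge1$, $0\le m\le n$ and all $y$, the densities in (3.8) satisfy*
$$|v_{n,m}(y)-w_n(m)|\le\frac Cn\exp\Big(-c\,\frac{|m-\bar\alpha n|}{\sqrt n}\Big). \tag{3.11}$$
*Consequently, $\|P^n(x,\cdot)-\mu^{n,x}\|_{TV}\le C/\sqrt n$.*

*(c) For $n\ge1$, with the convention $\Phi(\infty)=1$,*
$$\Big|\,\|P^n(x,\cdot)-\mu\|_{TV}-\Phi\Big(\frac{m_x-\bar\alpha n}{\tau\sqrt n}\Big)\Big|\le C\,\frac{\log\log(n+2)}{\sqrt n}.$$

*Proof.* (a) The mean holding time at $y$ is $1/\hat\alpha(y)$. Summing (3.8) over $n$ therefore gives
$$K^m(x,dy)=\bar\alpha\,V_m(0)(y)\,h(y)\,Q^m(x,dy).$$
By (3.9) with $\ell=\lfloor m/2\rfloor$ and Lemma 3.4, $V_m(0)$ is uniformly within $C\theta^m$ of a bounded constant. The left-hand side has mass one, and $Q^mh(x)=1+O(\rho^m)$ by (3.4). This identifies the constant:
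$$V_m(0)=1/\bar\alpha+O(\theta^m). \tag{3.12}$$
Hence (3.10) holds.

Now let $J<\infty$ and $F(y)=|\prod_iq_m(x_i,y_i)-1|$. By (3.10), it suffices to show that $\mu_0((h-1)F)=O(\rho^m)$. Write $h-1=\sum_jh_j$ as the sum of its martingale differences under $\mu_0$. Then $|h_j|\le\operatorname{osc}_jh$, and $h_j$ has mean zero in $y_j$.

Let $F_j$ be defined like $F$, with the $j$-th factor omitted. Then $\mu_0(h_jF_j)=0$ and $\mu_0(|F-F_j|)\le M\rho^m$. So $|\mu_0((h-1)F)|\le M\rho^m[h]$.

(b) The estimate (3.11) is proved in Appendix A. Summing it over $m$ gives
$$\Big\|P^n(x,\cdot)-\frac LZ\,\mu_0^{n,x}\Big\|_{TV}\le\frac C{\sqrt n}. \tag{3.13}$$
In particular, the second measure has mass $1+O(n^{-1/2})$. Normalising it costs another $O(n^{-1/2})$.

(c) Let $I=\{m:1\le m\le n,\ m<m_x\}$, and put
$$p=\sum_{m\in I}w_n(m),\qquad\sigma=\frac LZ\sum_{m\in I}w_n(m)\,Q^m(x,\cdot).$$
We have $1/\kappa\le\bar\alpha\le1-\delta$, and $\delta/\kappa\le\tau^2\le C$ by (1.1) and Lemma 2.1. Thus $w_n\le Cn^{-1/2}$, and comparison with integrals gives
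$$\sum_{m=0}^nw_n(m)=1+O(n^{-1/2}),\qquad p=\Phi\Big(\frac{m_x-\bar\alpha n}{\tau\sqrt n}\Big)+O(n^{-1/2}).$$

By Lemma 2.2(a), replacing $Q^m(x,\cdot)$ by $\mu_0$ for all $m\ge m_x$ in (3.13) costs $O(n^{-1/2})$. So $P^n(x,\cdot)$ is within $O(n^{-1/2})$ of $\sigma+(1-p)\mu$. Comparing masses gives $\sigma(X)=p+O(n^{-1/2})$. Hence
$$\|P^n(x,\cdot)-\mu\|_{TV}=\|\sigma-p\mu\|_{TV}+O(n^{-1/2})=p-(\sigma\wedge p\mu)(X)+O(n^{-1/2}).$$
By Lemma 2.2(b),
$$(\sigma\wedge p\mu)(X)\le C\sum_{m\in I}\min(n^{-1/2},o_m)\le C\sum_{k\ge1}\min\big(n^{-1/2},e^{-c\rho^{-2k}}\big).$$
In the last sum, $O(\log\log(n+2))$ terms equal $n^{-1/2}$, and the others add up to $O(n^{-1/2})$. ∎

*Remark 2.* The theorem describes the law of $X_n$ given $X_0$. It therefore governs the burn-in from a deterministic start, and the lag at which two states of the stationary chain become nearly independent. If one averages over $X_0\sim\mu_0$, Lemma 2.1 already gives a dimension-independent burn-in.

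## 4. Application to an Elliptic Inverse Problem

### 4.1. The Forward Model and the Likelihood

We take the model of [12, 22]. On a bounded domain $D$, let $p(a)\in H_0^1(D)$ solve $-\nabla\cdot(a\nabla p)=g$, where $g\in H^{-1}(D)$ and
$$a(u)=\bar a+\sum_{j\ge1}\gamma_ju_j\psi_j,\qquad u_j\in[-1,1],\quad\|\psi_j\|_\infty=1,\quad\gamma_j\ge0.$$
Assume that $\bar a\in L^\infty(D)$ and $a_\star=\operatorname{ess\,inf}\bar a-\sum_j\gamma_j>0$. This covers the numerical example in [22]. Given a bounded linear map $\mathcal O:H_0^1\to\mathbb R^N$, data $y^{\rm obs}$ and a positive definite noise covariance $\Sigma$, the likelihood is
$$L_\infty(u)=\exp\Big(-\tfrac12\big|\Sigma^{-1/2}\big(y^{\rm obs}-\mathcal Op(a(u))\big)\big|^2\Big).$$
The truncation $L_J$ is obtained by setting $u_j=0$ for $j>J$.

The energy estimates
$$\|p(a)\|_{H_0^1}\le a_\star^{-1}\|g\|_{H^{-1}},\qquad\|p(a)-p(a')\|_{H_0^1}\le a_\star^{-2}\|g\|_{H^{-1}}\|a-a'\|_\infty$$
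give $|\log L_\infty(u)-\log L_\infty(u')|\le C\sum_j\gamma_j|u_j-u_j'|$. So (S) holds with a single $\Gamma$ for all $J\le\infty$.

Moreover, $L_J\to L_\infty$ uniformly, so the acceptance rates satisfy $\bar\alpha_J\to\bar\alpha_\infty$. If $\bar\alpha_\infty=1$, then the Dirichlet form of $Q$ vanishes at $L_\infty$, and the continuous function $L_\infty$ is constant. We exclude this case, in which the data carry no information. Theorem 3.6 then applies with the same constants for all large $J$ and for $J=\infty$.

### 4.2. Cutoff for the RRWM Algorithms

The functions $\phi_k(s)=\sqrt2\cos(k\pi(s+1)/2)$, $k\ge1$, form an orthonormal basis of the mean-zero subspace of $L^2_\nu$. They satisfy $\phi_k\circ R=\phi_k$. Hence $q\phi_k=\lambda_k\phi_k$, where
$$\lambda_k=\frac{\sin(k\pi\epsilon/2)}{k\pi\epsilon/2}\quad\text{(RURWM)},\qquad\lambda_k=e^{-k^2\pi^2\epsilon^2/8}\quad\text{(RSRWM)}.$$
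In both cases $0<\lambda_2<\lambda_1<1$, $|\lambda_k|\le\lambda_1$, $|\lambda_{2k}|\le\lambda_2$ and $\sum_k\lambda_k^2<\infty$. The density $q_1$ is symmetric and bounded, so (Q) holds.

Let
$$\mathcal T_J=\Big\{x:\sum_j\phi_1(x_j)^2\ge J/2\Big\}.$$
This set contains all corners of the cube. By Hoeffding's inequality, $\mu(\mathcal T_J)\ge1-\kappa e^{-J/8}$.

**Corollary 4.1.** *Fix the inverse problem, $\epsilon\in(0,1)$ and $\eta\in(0,1)$. For $k=1,2$ put*
$$m^{(k)}=\frac{\log J}{2\log(1/\lambda_k)},\qquad t^{(k)}=\frac{m^{(k)}}{\bar\alpha_J}+\Phi^{-1}(1-\eta)\,\frac{\tau_J}{\bar\alpha_J^{3/2}}\sqrt{m^{(k)}}.$$
*As $J\to\infty$, the following hold for the RURWM and the RSRWM algorithm, up to errors $O(\log\log\log J)$.*

*(a) $\sup_xt_x(\eta)=t^{(1)}$, and $t_x(\eta)=t^{(1)}$ uniformly in $x\in\mathcal T_J$.*

*(b) $\inf_xt_x(\eta)=t^{(2)}$, and $t_0(\eta)=t^{(2)}$.*

*For $J=\infty$, the law $P^n(x,\cdot)$ is singular to $\mu$ for all $x$ and $n$, while $\|P^n(x,\cdot)-\mu^{n,x}\|_{TV}\le C/\sqrt n$.*

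*Proof.* By Parseval's identity,
$$S_m(x)=\sum_k\lambda_k^{2m}\sum_j\phi_k(x_j)^2.$$
The functions $\phi_1$ and $\phi_2$ have no common zero. So, for all $x$,
$$cJ\lambda_2^{2m}\le S_m(x)\le CJ\lambda_1^{2m}.$$
On $\mathcal T_J$ we have $S_m(x)\ge J\lambda_1^{2m}/2$. Since $\phi_k(0)=0$ for odd $k$, we also have $S_m(0)\le CJ\lambda_2^{2m}$. Thus $m^{(2)}-C\le m_x\le m^{(1)}+C$. Up to a constant, the upper bound is attained on $\mathcal T_J$ and the lower bound at $0$.

Let $m=m^{(k)}+O(1)$ and $n=t^{(k)}+d$, with $|d|\le\sqrt{m}$. Then
$$\frac{m-\bar\alpha_Jn}{\tau_J\sqrt n}=\Phi^{-1}(\eta)-\frac{\bar\alpha_Jd}{\tau_J\sqrt n}+O(n^{-1/2}).$$
Take $d$ equal to $\pm C\log\log m$, rounded so that $n$ is an integer, with $C$ large. Claims (a) and (b) now follow from Theorem 3.6(c), since the distance is nonincreasing in $n$ and the Gaussian profile is increasing in $m_x$.

For $J=\infty$ we have $m_x=\infty$ for every $x$. The last assertion follows from Theorems 3.2(a) and 3.6(b). ∎

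For the RSRWM algorithm, $m^{(1)}=4m^{(2)}=4\log J/(\pi^2\epsilon^2)$. This gives the constants announced in Section 1.3.

## 5. Sharpness of the Results for Two Particular Likelihoods

In this section we use the RSRWM proposal, with $J<\infty$, $x=(-1,\dots,-1)$ and $\lambda=\lambda_1$. Put
$$W(y)=\frac1{\sqrt2\,J}\sum_j\phi_1(y_j).$$
Its mean is $\lambda^m$ under $Q^m(x,\cdot)$ and $0$ under $\mu_0$. In both cases its variance is at most $1/J$. By Section 4.2, $\lambda^{m_x}$ is of order $J^{-1/2}$.

### 5.1. The Factor $(1+\kappa)/2$

A constant likelihood attains the lower bound in Theorem 3.2(a). For the upper bound, let $I_m=(\lambda^{m+1/2},\lambda^{m-1/2}]$. Set $L=\kappa$ if $W\in I_m$ for some even $m\ge0$, and $L=1$ otherwise.

By Chebyshev's inequality and (3.1),
$$\mathbb P_x\big(W(Y_m)\notin I_m\big)\le C\lambda^{m_x-m}.$$
Fix $k$, let $J$ be large, and put $m'=m_x-k$. With probability at least $1-C\lambda^k$, we have $W(Y_m)\in I_m$ for all $m\le m'$. On this event the numbers $1/\alpha(Y_i,Y_{i+1})$, $i<m'$, alternate between $\kappa$ and $1$. By (3.3), outside a further event of probability $C/k^2$,
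$$T_{m'}>n:=\Big\lfloor\frac{1+\kappa}2\,m'-k\sqrt{m'}\Big\rfloor.$$
It follows that $W(X_n)>\lambda^{m'+1/2}$. On the other hand, $\mu(W>\lambda^{m'+1/2})\le C\lambda^{2k}$. Choosing $k$ large in terms of $\eta$, we obtain
$$t_x(\eta)\ge\frac{1+\kappa}2\,m_x-C\sqrt{m_x}.$$

### 5.2. The Summability Condition

In (3.10), the bound on $\sum_j\Gamma_j$ cannot be replaced by bounds on $\kappa$ and $\sum_j\Gamma_j^p$ for any $p>1$. It is enough to consider $1<p<2$. Take
$$L=1-\tfrac12\min\big(1,\ J^{1-1/p}\max(W,0)\big).$$
Then $\kappa\le2$ and $\Gamma_j\le2J^{-1/p}$, so $\sum_j\Gamma_j^p\le2^p$.

Let $J\to\infty$. Under $\mu_0$ we have $L\to1$ in probability, so $Z\to1$ and $\bar\alpha\to1$. Under $Q^m(x,\cdot)$, with $m$ fixed, $L\to1/2$ in probability. Hence $\limsup_JQ^mh(x)\le1/2$ for every $m$. This contradicts (3.10) with constants independent of $J$, because $K^m(x,\cdot)$ has mass one.

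## 6. Conclusion and Further Questions

Under (S), the law of the algorithm factorises approximately into the likelihood and a mixture of laws of the proposal chain. The data enter the mixture only through $\bar\alpha$ and $\tau$. For the RSRWM algorithm, the leading term of the mixing time is inversely proportional to $\epsilon^2\bar\alpha$. This is the tuning criterion familiar from diffusion limits, obtained here at a fixed step size.

Our constants are uniform in the dimension, but they deteriorate as $\Gamma$ grows. The results therefore concern mesh refinement at a fixed noise level, and they do not cover a joint limit in which the noise vanishes.

Condition (Q) also excludes one-dimensional proposals that hold with positive probability when $\nu$ has no atoms. Examples are the Metropolis kernels suggested for Besov priors in [22]. Whether the total variation statement of Theorem 3.6(b) extends to them remains open.

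## Appendix A. Proof of the Estimate (3.11)

We use Nagaev's spectral method [10], together with a quasi-power estimate of the type studied in [14]. Both are applied to the time-inhomogeneous products $V_m(\zeta)$. Recall that $\zeta=b+it$ and $c\le\tau^2\le C$.

**Step 1: the leading eigenvalue.** We have $K_\zeta=\chi_\zeta K$, where
$$\chi_\zeta=\frac{\hat\alpha}{e^{-\zeta}-r}=\Big(1+\frac{e^{-\zeta}-1}{\hat\alpha}\Big)^{-1}.$$
A Neumann series shows that on a disc $|\zeta|\le c$ the family $K_\zeta$ is holomorphic, with $\|K_\zeta-K\|_{\mathcal B\to\mathcal B}\le C|\zeta|$.

By Lemma 3.4, $1$ is a simple eigenvalue of $K$. The resolvent of $K$ is bounded by $C$ outside two disjoint discs, one centred at $1$ and one centred at $0$. The same bound holds for $K_\zeta$ when $|\zeta|\le\zeta_0$, for a small constant $\zeta_0$. Integrating the resolvent over the two boundary circles [15, Chapter VII, §1] gives
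$$K_\zeta^n=e^{n\Lambda(\zeta)}\Pi_\zeta+O(\theta^n)\qquad\text{in operator norm on }\mathcal B. \tag{A.1}$$
Here $\Pi_\zeta$ is a rank-one projection, $\Lambda$ and $\Pi$ are holomorphic and bounded by $C$, and $\Lambda(0)=0$.

For small $\zeta$, the eigenfunction $\varphi_\zeta=\Pi_\zeta1/\mu(\Pi_\zeta1)$ satisfies $\varphi_0=1$, $\mu(\varphi_\zeta)=1$ and
$$e^{-\Lambda(\zeta)}A\varphi_\zeta+r\varphi_\zeta=e^{-\zeta}\varphi_\zeta. \tag{A.2}$$
Integrating against $\mu$ and using $\mu(Af)=\mu(\hat\alpha f)$, we obtain
$$\big(1-e^{-\Lambda(\zeta)}\big)\,\mu(\hat\alpha\varphi_\zeta)=1-e^{-\zeta}. \tag{A.3}$$
Differentiating (A.3) at $0$ gives $\Lambda'(0)=1/\bar\alpha$. Differentiating (A.2) then gives
$$\varphi_0'=-\bar\alpha^{-1}(I-P)^{-1}(\hat\alpha-\bar\alpha).$$
Differentiating (A.3) twice gives $(\Lambda''(0)-\bar\alpha^{-2})\bar\alpha+2\bar\alpha^{-1}\mu(\hat\alpha\varphi_0')=-1$. By (1.1), therefore,
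$$\Lambda(\zeta)=\frac\zeta{\bar\alpha}+\frac{\varsigma^2\zeta^2}2+O(|\zeta|^3),\qquad\varsigma^2=\frac{\tau^2}{\bar\alpha^3}. \tag{A.4}$$

**Step 2: small frequencies.** Put $U_m(\zeta)=e^{-m\Lambda(\zeta)}V_m(\zeta)$ and $\ell=\lfloor m/2\rfloor$. By (3.9) and (A.1), both $U_m(\zeta)$ and $U_{m+1}(\zeta)$ lie within $C\theta^me^{C|\zeta|m}$ of $e^{-\ell\Lambda(\zeta)}\Pi_\zeta V_\ell(\zeta)$ in the supremum norm.

After decreasing $\zeta_0$, these errors are summable in $m$. Hence $\|U_m(\zeta)\|_\infty\le C$ for all $m$ and all $|\zeta|\le\zeta_0$. For each $y$, the function $U_m(\cdot)(y)$ is holomorphic. The Schwarz lemma and (3.12) give
$$V_m(\zeta)=e^{m\Lambda(\zeta)}\big(1/\bar\alpha+O(|\zeta|+\theta^m)\big),\qquad|\zeta|\le\zeta_0. \tag{A.5}$$

**Step 3: large frequencies.** The identity
$$|e^{-\zeta}-r|^2=(e^{-b}-r)^2+2e^{-b}r(1-\cos t)$$
shows that $|\chi_\zeta|\le e^{C|b|}(1-ct^2r)$ for $|t|\le\pi$. Since $\hat\mu(r)=\mu(\hat\alpha r)/\bar\alpha\ge\delta/\kappa$, Lemma 3.4 provides $n_0\le C$ with $K^{n_0}r\ge\delta/(2\kappa)$ everywhere. For $\|f\|_\infty\le1$ it follows that
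$$|K_\zeta^{n_0+1}f|\le e^{C|b|}K^{n_0}(1-ct^2r)\le e^{C|b|-ct^2}.$$
Combining this with (3.9) for $\ell=\lfloor m/2\rfloor$, we obtain
$$\|V_m(\zeta)\|_\infty\le Ce^{C|b|m-ct^2m},\qquad|t|\le\pi. \tag{A.6}$$

**Step 4: inversion.** Let $m\ge1$ and $\xi=n-m/\bar\alpha$. Take $b=\pm b_1/\sqrt m$ with the sign of $\xi$, where $b_1>0$ is a small constant. Write $g_v$ for the density of $\mathcal N(0,v)$. By (3.8) and a Gaussian integral,
$$v_{n,m}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-n\zeta}V_m(\zeta)\,dt,\qquad\frac{g_{\varsigma^2m}(\xi)}{\bar\alpha}=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-\xi\zeta+m\varsigma^2\zeta^2/2}}{\bar\alpha}\,dt.$$

For $|t|\le b_1$ we have $m|\zeta|^3\le C+4b_1mt^2$. So if $b_1$ is small enough, (A.4) and (A.5) bound the difference of the integrands by
$$Ce^{-b\xi}\big(|\zeta|+\theta^m+m|\zeta|^3\big)e^{-cmt^2}.$$
The integral of this expression is at most $Ce^{-b\xi}/m$.

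The range $|t|>b_1$ contributes at most $Ce^{-b\xi}e^{C\sqrt m-cm}$ to either integral. For the first integral this follows from (A.6) and $e^{-nb}\le e^{-b\xi+C\sqrt m}$.

Put $z=m-\bar\alpha n=-\bar\alpha\xi$. Since $g_{\varsigma^2m}(\xi)/\bar\alpha=g_{\tau^2m/\bar\alpha}(z)$, we have shown that
$$|v_{n,m}(y)-g_{\tau^2m/\bar\alpha}(z)|\le\frac Cm\,e^{-c|z|/\sqrt m}. \tag{A.7}$$

**Step 5: change of variance.** We have $w_n(m)=g_{\tau^2n}(z)$. Suppose first that $\bar\alpha n/2\le m\le n$. The variances $\tau^2m/\bar\alpha$ and $\tau^2n$ are then both of order $n$, and they differ by at most $C|z|$. Since $|\partial_vg_v(z)|\le Cv^{-3/2}e^{-z^2/(4v)}$,
$$|g_{\tau^2m/\bar\alpha}(z)-w_n(m)|\le C|z|\,n^{-3/2}e^{-cz^2/n}\le\frac Cn\,e^{-c|z|/\sqrt n}.$$
Together with (A.7), this proves (3.11) in this range.

If $0\le m<\bar\alpha n/2$, then $\bar\alpha n/2\le|z|\le n$, and both $w_n(m)$ and $v_{n,m}$ are at most $Ce^{-c\sqrt n}$. For $v_{n,m}$ this follows from (A.7) when $m\ge1$, and from $v_{n,0}\le\kappa(1-1/\kappa)^n$ when $m=0$. So (3.11) holds in this range too, with a smaller $c$. ∎
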